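# Shared Feature Prompts versus Link Transformations: Lower Bounds for Every Graph Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Prompt Feature (GPF) and GPF-plus are called universal because, for a linear model and one given graph, a change of node features can imitate any change of links. In practice, one prompt is shared by all inputs. We study how much of this equivalence survives sharing when the frozen model may be any function at all.

First, if a shared prompt exactly reproduces a feature-independent rule that only deletes or only adds edges, on all inputs, then the model ignores that rule. For ReLU models this holds for every link transformation.

Second, we consider $N$ nodes with Gaussian features of standard deviation $\sigma$, and a transformation that merges two graphs. We ask for the least risk of either confusing these graphs or failing to simulate the transformation. For GPF prompts of norm at most $\beta\sigma$, it is exactly $2\Phi(-\beta\sqrt N/2)$. For GPF-plus prompts of total basis norm at most $\beta\sigma$, it is $\exp(-(1+O(\beta))N\beta/\sqrt{2\pi})$ as $\beta\to0$, provided some direction is orthogonal to the feature means. This estimate is uniform in the dimension and the number of basis vectors, and the attention weights are unrestricted.

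Third, under the same feature model, Gaussian channel capacity limits how well GPF can simulate a family of independently switchable link changes. This limit is attained in a proportional high-dimensional regime.

## 1 Introduction

Pre-trained graph neural networks (GNNs) are increasingly adapted by freezing the model and modifying its input. Fang et al. [1] proposed two simple methods of this kind. GPF adds one learnable vector to every node feature, and GPF-plus adds an attention-weighted mixture of $k$ basis vectors. Neither method touches the links. The justification is a universality theorem, proved for linear models: for a graph $(A,X)$ and a link transformation $g$, some vector $p$ satisfies

$$f(A,X+p)=f(gA,X).$$

However, this theorem leaves two issues open. First, practical models are nonlinear. Second, the vector $p$ depends on the input graph, whereas a trained prompt must serve inputs it has never seen. Later work treats nonlinear models and batches of graphs for particular architectures [2]. A lower bound for one architecture still leaves room for a deeper or better pre-trained one. We therefore ask: *is there any backbone on which a shared feature prompt can replace a link transformation, and how large must the prompt be?*

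The obstacle is that link transformations can merge different graphs, while these prompts map the feature space onto itself. A backbone that merges two graphs on prompted features must therefore merge them on clean features too. It can escape only approximately, by recognizing that its input has been prompted. Our contributions are as follows:

- We prove that exact shared simulation on all inputs is possible only when the backbone ignores the transformation. This holds for every backbone if the transformation only deletes or only adds edges, and for every transformation if the backbone is a ReLU network (Theorem 1).
- For Gaussian features and a transformation that merges two graphs, we find the prompt size at which approximate simulation becomes possible. It has order $\sigma/\sqrt N$ for GPF. It has order $\sigma/N$ for GPF-plus when some direction is orthogonal to the means. Both thresholds come with sharp constants (Theorem 2). The main tool is a dimension-free total variation bound for softmax prompts.
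- For Gaussian features and many link transformations, we give a lower bound on the error of GPF that is asymptotically attained. For polynomial feature dimension, simulating all link transformations requires a prompt norm doubly exponential in $N^2$ (Theorem 3).

## 2 Related work

**Theory of Graph Prompts.** The single-graph theorem of [1] has been extended to subgraph-level and node-specific prompts [3, 4]. The closest work is that of Wang, Sun and Cheng [2]. They state single-graph universality for nonlinear GCNs with full-rank weights. For batches, they give a data-dependent lower bound for GCNs with a single prompt vector or token, and an upper bound for multi-token subgraph prompts. Our lower bounds hold for every backbone, and Theorems 1 and 2 cover GPF-plus with any number of basis vectors. They also supply a formal reason to use prompts that act on edges or topology [5, 6].

**Limits of Prompts and Triggers.** Lower bounds for transformer prompts exploit a particular architecture [7] or a Lipschitz constant [8]. Mguni, Ma and Wang [9] derive an error floor from an assumed bound on the information in a prompt. In Theorem 3 that bound is computed from the form of GPF and then matched, using classical coding theorems [10, 11].

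The conflict between clean and shifted inputs is familiar from constant backdoor triggers [12] and randomized smoothing [13]. After our reduction, the GPF case of Theorem 2 is the standard Gaussian testing calculation. The GPF-plus case needs a different argument, because the prompt can fold space and has an arbitrarily large Jacobian. We use the degree formula for transformed Gaussian measures, as in [14], together with a bound on the minors of the softmax Jacobian. The matching constructions use the classical fact that a gap in a density is detected faster than a smooth shift [15].

## 3 Methodology

Section 3.1 fixes notation and Section 3.2 formulates shared simulation. Section 3.3 constructs the backbones used in our upper bounds, and Section 3.4 states the results.

### 3.1 Preliminaries

Let $\mathcal A$ be a finite set of graph structures on $N$ nodes, such as all adjacency matrices, possibly with edge types. Features form a matrix $X\in\mathbb R^{N\times F}$ with rows $x_v$. A *backbone* is any Borel function $f:\mathcal A\times\mathbb R^{N\times F}\to\mathbb R^{F'}$. Norms are Euclidean, $\Phi$ is the standard normal distribution function, and TV is total variation distance.

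**Link Transformations.** As in [1], a link transformation is a map $g:\mathcal A\to\mathcal A$ that does not read the features. Since $\mathcal A$ is finite, $g^{s+r}=g^s$ for some $s\ge0$ and $r\ge1$. If $g$ only deletes or only adds edges, we may take $r=1$. If $g$ is idempotent, as when it deletes all edges of one type, we may take $s=r=1$.

**Prompts.** A prompt with $k$ basis vectors is the map

$$\varphi(x)=x+p(x),\qquad p(x)=\sum_{j=1}^k\alpha_j(x)\,b_j,\qquad \alpha_j(x)=\frac{e^{a_j\cdot x}}{\sum_l e^{a_l\cdot x}},$$

applied to each row of $X$. This is GPF-plus, and $k=1$ gives GPF. The *size* of the prompt is $B=\sum_j\|b_j\|$. We never restrict the attention vectors $a_j$.

### 3.2 Shared Simulation

We say that $\varphi$ *simulates* $g$ at $(A,X)$, with tolerance $\varepsilon\ge0$, if

$$\|f(A,\varphi X)-f(gA,X)\|\le\varepsilon. \tag{1}$$

For $\varepsilon=0$ this is the criterion of [1]. By *Gaussian features* we mean independent rows $x_v\sim\mathcal N(\mu_v,\sigma^2I_F)$, where $\sigma>0$ and the means are arbitrary but fixed.

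**One Transformation.** A constant backbone satisfies (1), so we must also require the backbone to see the links. Suppose that $g$ *merges* two structures $A_0\ne A_0'$, meaning $gA_0=gA_0'$. Every nontrivial rule that only deletes or only adds edges merges some pair. Define

$$\operatorname{Risk}(f,\varphi)=\Pr\big[\|f(A_0,X)-f(A_0',X)\|\le2\varepsilon\big]+\Pr\big[(1)\text{ fails for some }A\in\mathcal A\big].$$

A constant backbone has risk $1$. Let $\rho_k(\beta)$ be the infimum of the risk over all backbones and all prompts with at most $k$ basis vectors and size at most $\beta\sigma$.

**Many Transformations.** An *$m$-switch family* consists of pairs $A_i\neq A_i'$ for $i\in[m]$ and transformations $g_S$ for $S\subseteq[m]$ such that

$$g_SA_i'=A_i',\qquad g_SA_i=\begin{cases}A_i'& i\in S,\\ A_i& i\notin S.\end{cases}$$

For example, $g_S$ may delete the edges whose type lies in $S$. Then $A_i$ has only edges of type $i$, and $A_i'$ has no edges.

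Each $g_S$ receives its own GPF vector $p_S$. Draw $S$ and $i$ uniformly and draw Gaussian features $X$, all independently. A draw is *good* if $\|f(A_i,X)-f(A_i',X)\|>4\varepsilon$ and $p_S$ simulates $g_S$ at both $(A_i,X)$ and $(A_i',X)$. The *distortion* is the probability that the draw is not good. Let $D^*(R)$ be its infimum over all backbones and all vectors with $\|p_S\|\le R$.

### 3.3 Backbone Design

Our upper bounds modify a given backbone $f_0$ on a Borel set $T$ of feature matrices that look prompted. Suppose that $\varphi$ is a homeomorphism and that

$$n(Y)=\min\{n\ge0:\varphi^{-n}Y\notin T\}$$

is finite for every $Y$. Define

$$f(A,Y)=f_0\big(g^{n(Y)}A,\ \varphi^{-n(Y)}Y\big). \tag{2}$$

Then $f=f_0$ outside $T$. If $\varphi X\in T$, then $n(\varphi X)=n(X)+1$, so $f(A,\varphi X)=f(gA,X)$ for every $A$.

Now take any $f_0$ that almost surely separates $A_0$ from $A_0'$ by more than $2\varepsilon$. One example is $f_0(A,X)=(2\varepsilon+1)\mathbf 1[A=A_0]$. We obtain

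$$\operatorname{Risk}(f,\varphi)\le\Pr[X\in T]+\Pr[\varphi X\notin T]. \tag{3}$$

### 3.4 Theoretical Analysis

We first treat simulation on all inputs, and then simulation with high probability. Complete proofs are in the appendix.

**Theorem 1** (Impossibility of Shared Simulation). *Let $g^{s+r}=g^s$, and suppose that one prompt $\varphi$ satisfies (1) for all $A$ and $X$.*

*(a) For all $A$ and $X$, we have $\|f(g^rA,X)-f(A,X)\|\le2s\varepsilon$.*

*(b) If $\varepsilon=0$ and each $f(A,\cdot)$ is continuous and piecewise affine with finitely many pieces, then $f(gA,X)=f(A,X)$ for all $A$ and $X$.*

*If $\varepsilon=0$ and each $f(A,\cdot)$ is real analytic, then (a) only requires (1) for all $A$ on a set of $X$ of positive Lebesgue measure.*

For an idempotent transformation, part (a) says that no prompt beats the zero prompt by more than a factor of two in worst-case error. Part (b) covers ReLU GINs and GCNs of any depth, with sum, mean or max pooling.

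**Theorem 2** (Optimal Risk of GPF and GPF-plus). *Assume Gaussian features, let $g$ merge $A_0\ne A_0'$, and let $\beta>0$.*

*(a) We have $\rho_1(\beta)=2\Phi(-\beta\sqrt N/2)$.*

*(b) For every $k$,*

$$\rho_k(\beta)\ge\exp\Big(-N\Big(\frac{\beta}{\sqrt{2\pi}}+K\beta^2\Big)\Big),\qquad K=\begin{cases}72&\beta\le1/20,\\1400\min(k,F)&\beta>1/20.\end{cases}$$

*(c) If $k\ge2$ and some unit vector is orthogonal to every $\mu_v$, which is automatic when $F>N$, then*

$$\rho_k(\beta)\le\exp\Big(-N\max\Big\{\frac{\beta}{\sqrt{2\pi}},\frac{\beta^2}{8}\Big\}\Big).$$

*(d) Suppose that $k,F\ge2$, all $\mu_v=0$, $g$ is idempotent and $\beta\le1/2$. Over all backbones and all prompts whose $k$ basis vectors each have norm $\beta\sigma/k$, the infimum of the risk is at most $e^{-cN\beta}$, for an absolute constant $c>0$.*

Under the assumption of (c), the exponents in (b) and (c) agree to first order for small $\beta$. For bounded $k$ they agree up to a constant factor for all $\beta$. In particular, for fixed $t>0$ and $N\to\infty$,

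$$\rho_1(t/N)\to1,\qquad \rho_k(t/N)\to e^{-t/\sqrt{2\pi}}\quad\text{uniformly in }k\ge2.$$

Thus GPF-plus succeeds with prompts about $\sqrt N$ times smaller than GPF needs. At this scale, two basis vectors are already optimal for a given total size.

Further basis vectors help if we instead bound the norm of each one. In the setting of (d) and for large $N$, the norm needed to reach risk $1/2$ is $\Theta(\sigma/(kN))$.

To state the last result, let $h$ be the binary entropy in bits. Define $\Delta(c)\in[0,1/2]$ by $h(\Delta(c))=\max(1-c,0)$.

**Theorem 3** (Capacity of GPF). *Assume Gaussian features and an $m$-switch family, and put*

$$C=\frac F2\log_2\Big(1+\frac{NR^2}{F\sigma^2}\Big).$$

*Then $D^*(R)\ge\Delta(C/m)$. If $F\to\infty$ while $m/F$ and $NR^2/(F\sigma^2)$ converge to positive finite limits, then $D^*(R)-\Delta(C/m)\to0$.*

Because the prompt is added to the features, the features act as channel noise. A larger backbone cannot remove this noise.

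## 4 Examples

Here $\bar x$ is the average of the first feature coordinate, and $|A|$ is the number of edges.

*1. The factor two in Theorem 1(a) is attained.* Let $g$ delete all edges, and take $p=e_1$ and $f=2\varepsilon\mathbf 1[|A|>0]-\varepsilon\bar x$. The simulation error is always $\varepsilon$, while $g$ changes $f$ by $2\varepsilon$ on every graph with an edge.

*2. Theorem 1(b) needs a restriction on the backbone.* For $f=(|A|-N(N-1)/4)\cos(\pi\bar x)$, the vector $p=e_1$ exactly simulates graph complementation.

*3. A small ReLU GNN can attain Theorem 2(c).* Let $g$ delete all edges, let $A_0'$ be empty, and let $\varepsilon=0$. With $e$ the unit vector in (c), take

$$f(A,Y)=\min\Big\{|A|,\ \sum_v\operatorname{ReLU}\big(\beta\sigma/2-|e\cdot y_v|\big)\Big\}.$$

This uses one round of message passing, sum pooling and a ReLU readout. It satisfies (3) for the set $T$ in the proof of (c).

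*4. Full universality requires enormous prompts.* Let the $A_i$ represent all isomorphism classes of $N$-node graphs with an edge, and let each $A_i'$ be empty. Let $g_S$ delete all edges of the graphs in the classes indexed by $S$. Then $m\ge2^{\binom N2}/N!-1$. By Theorem 3, distortion at most $1/4$ forces

$$R^2\ge\frac{F\sigma^2}{N}\big(2^{0.37m/F}-1\big).$$

## 5 Conclusion

The single-graph equivalence between feature prompts and link transformations does not extend to a prompt shared by all inputs. For Gaussian features, approximate simulation depends on how well the backbone can detect or decode the prompt, and we obtain matching bounds in the regimes stated above.

Our results concern the equality of representations studied in [1]. They do not bound downstream accuracy with a retrained head, and the upper bounds use purpose-built backbones. We leave open the analogue of Theorem 3 for GPF-plus, and whether the factor $\min(k,F)$ in Theorem 2(b) is necessary.

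## References

[1] T. Fang, Y. Zhang, Y. Yang, C. Wang, L. Chen. Universal prompt tuning for graph neural networks. NeurIPS 2023.

[2] Q. Wang, X. Sun, H. Cheng. Does graph prompt work? A data operation perspective with theoretical analysis. ICML 2025. arXiv:2410.01635.

[3] J. Lee et al. Subgraph-level universal prompt tuning. arXiv:2402.10380.

[4] J. Xu et al. Learning and editing universal graph prompt tuning via reinforcement learning. KDD 2026. arXiv:2512.08763.

[5] X. Fu et al. Edge prompt tuning for graph neural networks. arXiv:2503.00750.

[6] X. Fu et al. GraphTOP: Graph topology-oriented prompting for graph neural networks. arXiv:2510.22451.

[7] Y. Wang et al. Universality and limitations of prompt tuning. arXiv:2305.18787.

[8] M. Meyer et al. Memory limitations of prompt tuning in transformers. arXiv:2509.00421.

[9] D. Mguni, J. Ma, J. Wang. On the limits of prompt-conditioned language models as general-purpose learners. arXiv:2606.23668.

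[10] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] G. Cohen, I. Honkala, S. Litsyn, A. Lobstein. *Covering Codes*. North-Holland, 1997.

[12] G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. arXiv:2310.10780.

[13] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[14] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[15] I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

## A Extra Materials for Section 3

### A.1 Proof for Theorem 1

Every prompt is surjective. Indeed, $x\mapsto y-p(x)$ maps the closed ball of radius $B$ about $y$ into itself, and a Brouwer fixed point satisfies $\varphi(x)=y$.

**Part (a).** Applying (1) repeatedly gives

$$\|f(A,\varphi^sX)-f(g^sA,X)\|\le s\varepsilon.$$

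The structures $A$ and $g^rA$ have the same image under $g^s$. Hence

$$\|f(A,\varphi^sX)-f(g^rA,\varphi^sX)\|\le2s\varepsilon,$$

and $\varphi^sX$ ranges over all feature matrices.

In the analytic case, $f(A,\varphi X)-f(gA,X)$ is analytic in $X$. If it vanishes on a set of positive measure, it vanishes everywhere.

**Part (b).** Put $p_0=p(0)$ and fix $A$. Let $L$ be the linear part of $f(A,\cdot)$ on a piece with nonempty interior $O$. The set $\varphi^{-1}(O)$ is open and nonempty, so it contains a ball on which $f(gA,\cdot)$ is affine.

By (1), the function $X\mapsto L(\varphi X-X)$ is affine on this ball. It is analytic, so it is affine everywhere. It is also bounded, so it is constant.

Consequently, for every $X$, the matrix $\varphi X-(X+p_0)$ is annihilated by every such $L$. The function $f(A,\cdot)$ is therefore constant along lines in that direction, and

$$f(A,X+p_0)=f(A,\varphi X)=f(gA,X)\qquad\text{for all }A,X.$$

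Iterating $r$ times and using (a) gives $f(A,X+rp_0)=f(A,X)$. So $t\mapsto f(A,X+tp_0)$ is periodic. It has finitely many affine pieces and is therefore constant. Taking $t=1$ proves the claim. ∎

### A.2 Proof for Theorem 2

Rescaling the features preserves the class of prompts, so we set $\sigma=1$. We first reduce the lower bounds to a testing problem.

**Proposition 1.** *For every backbone, $\operatorname{Risk}(f,\varphi)\ge1-\mathrm{TV}(X,\varphi X)$.*

*Proof.* Let $U=\{Y:\|f(A_0,Y)-f(A_0',Y)\|\le2\varepsilon\}$. If (1) holds at $(A_0,X)$ and $(A_0',X)$, then $\varphi X\in U$, because $gA_0=gA_0'$. Hence the risk is at least

$$\Pr[X\in U]+\Pr[\varphi X\notin U]\ge1-\mathrm{TV}(X,\varphi X).\qquad∎$$

The next step removes all dependence on the attention vectors. For nonempty $I\subseteq[k]$, put

$$J_I(x)=\det\big(b_j\cdot\nabla\alpha_i(x)\big)_{i,j\in I}.$$

Sylvester's determinant identity and the expansion in principal minors give

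$$\det D\varphi=1+\sum_{I\neq\emptyset}J_I,\qquad \operatorname{div}p=\sum_jJ_{\{j\}}. \tag{4}$$

**Proposition 2.** *For every $x$ and every nonempty $I$,*

$$\int_{\mathbb R^I}\Big|J_I\Big(x+\sum_{j\in I}t_jb_j\Big)\Big|\,dt\le\frac2{|I|!}.$$

*Proof.* The integrand is $|\det DH(t)|$, where $H(t)=\big(\alpha_i(x+\sum_{j\in I}t_jb_j)\big)_{i\in I}$. The image of $H$ lies in the simplex $\{y\ge0:\sum_iy_i\le1\}$, which has volume $1/|I|!$. By the area formula, it suffices to show that each $y$ has at most two preimages at which $DH$ is invertible.

Fix $i_0\in I$. The $|I|-1$ functions $\ell_i=\log(H_i/H_{i_0})$, for $i\ne i_0$, are affine in $t$. At a preimage where $DH$ is invertible, their gradients and $\nabla\log H_{i_0}$ form a basis. So if such a preimage exists, the whole fibre lies on the line

$$\{t:\ell_i(t)=\log(y_i/y_{i_0})\text{ for all }i\neq i_0\}.$$

At every such preimage, $\log H_{i_0}$ has nonzero derivative along this line.

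The function $\log H_{i_0}$ is concave. If it took the same value at three points of the line, its derivative would vanish at the middle one. Hence there are at most two such preimages. ∎

**Proposition 3.** *If $x\sim\mathcal N(\mu,I_F)$ and $\varphi$ has size $B$, then*

$$\mathrm{TV}(x,\varphi(x))\le\frac B{\sqrt{2\pi}}+60B^2.$$

*Proof.* We may assume $0<B\le1$. Let $\gamma$ denote both the law of $x$ and its density. Put

$$z=x-\mu,\qquad w(z)=\frac1B\sum_j|b_j\cdot z|,\qquad \omega(x)=\gamma(x)e^{2w(z)}.$$

*Step 1: weighted minors.* The seminorm $w$ is a convex combination of functions $|e\cdot z|$ with $\|e\|=1$. Hence $w(z)\le\|z\|$. For a standard Gaussian $Z$ and any orthogonal projection $\Pi$, Jensen's inequality gives $\mathbb Ee^{2w(\Pi Z)}\le2e^2$. In particular, $\int\omega\le2e^2$.

Let $|I|=q$. If the vectors $(b_j)_{j\in I}$ are linearly dependent, then $J_I=0$. Otherwise let $V$ be their span, and write $z=z'+z''\in V\oplus V^\perp$. With $\gamma_\perp$ the standard Gaussian density on $V^\perp$, the inequality $2\|z'\|-\|z'\|^2/2\le2$ gives

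$$\omega(x)\le(2\pi)^{-q/2}e^2\,\gamma_\perp(z'')e^{2w(z'')}.$$

The parametrization $t\mapsto\sum_{j\in I}t_jb_j$ of $V$ has Jacobian at most $\prod_{j\in I}\|b_j\|$. We integrate over $V$ using Proposition 2, and then over $V^\perp$. Since $\sum_{|I|=q}\prod_{j\in I}\|b_j\|\le B^q/q!$, this yields

$$\sum_{|I|=q}\int\omega\,|J_I|\le\frac{4e^4B^q}{(2\pi)^{q/2}(q!)^2}. \tag{5}$$

*Step 2: linearization.* Define

$$u(x)=\gamma(\varphi(x))\det D\varphi(x)-\gamma(x).$$

We have $\gamma(\varphi(x))=\gamma(x)e^\xi$ with $\xi=-p\cdot z-\|p\|^2/2$. Also $\operatorname{div}(\gamma p)=\gamma(\operatorname{div}p-p\cdot z)$. By (4),

$$u-\operatorname{div}(\gamma p)=\gamma\Big[(e^\xi-1+p\cdot z)+(e^\xi-1)\operatorname{div}p+e^\xi\sum_{|I|\ge2}J_I\Big].$$

Since $\|p\|\le B$ and $|p\cdot z|\le Bw$, we have $\xi\le w$ and $|\xi|\le B(w+\tfrac12)$. Both $w+\tfrac12$ and $(w+\tfrac12)^2$ are at most $e^w$. Taylor's theorem therefore gives

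$$|e^\xi-1+p\cdot z|\le B^2e^{2w},\qquad|e^\xi-1|\le Be^{2w},\qquad e^\xi\le e^{2w}.$$

Combining these bounds with (5),

$$\int|u-\operatorname{div}(\gamma p)|\le B^2\Big(2e^2+4e^4\sum_{q\ge1}\frac{(2\pi)^{-q/2}}{(q!)^2}\Big)\le120B^2. \tag{6}$$

*Step 3: the linear term.* Each function $\gamma\alpha_j$ is log-concave and tends to zero at infinity. On a line parallel to $b_j\neq0$, its total variation is thus twice its maximum. That maximum is at most $(2\pi)^{-1/2}$ times the Gaussian density of the orthogonal coordinates. Integrating over these lines gives

$$\int|\operatorname{div}(\gamma p)|\le\sum_j\int|b_j\cdot\nabla(\gamma\alpha_j)|\le\frac{2B}{\sqrt{2\pi}}. \tag{7}$$

In particular, $u$ is integrable.

*Step 4: degree.* Since $p$ is bounded, $x+tp(x)$ is a proper homotopy from the identity to $\varphi$. So $\varphi$ has degree one. By Sard's theorem, $\sum_{x\in\varphi^{-1}(y)}\operatorname{sign}\det D\varphi(x)=1$ for almost every $y$. The area formula now gives, for every Borel set $U$,

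$$\gamma(U)-\gamma(\varphi^{-1}U)=\int_{\varphi^{-1}U}u.$$

Taking $U=\mathbb R^F$ shows that $\int u=0$. The total variation distance is therefore at most $\frac12\int|u|$, and (6) and (7) finish the proof. ∎

**Proposition 4.** *If $x\sim\mathcal N(\mu,I_F)$ and $\varphi$ has size at most $\beta$, then*

$$1-\mathrm{TV}(x,\varphi(x))\ge\exp\big(-\beta/\sqrt{2\pi}-K\beta^2\big),$$

*with $K$ as in Theorem 2(b).*

*Proof.* Suppose first that $\beta\le1/20$, and put $\delta=\beta/\sqrt{2\pi}+60\beta^2$. Then $\delta\le3.4\beta\le0.17$, so

$$-\ln(1-\delta)\le\delta+\delta^2\le\beta/\sqrt{2\pi}+72\beta^2.$$

Proposition 3 gives the claim.

Now suppose that $\beta>1/20$, and put $\tau=20\beta$. Let $V$ be the span of all the $b_j$. Its dimension $d$ is at most $\min(k,F)$, and we may assume $d\ge1$. Let $L$ multiply $V$ by $\tau$ and fix $V^\perp$, and let $\nu=\mathcal N(\mu,L^2)$.

The map $L^{-1}\varphi L$ is a prompt of size at most $1/20$. By Proposition 3, every Borel set $U$ satisfies

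$$\nu(U)+\nu(\varphi^{-1}U^c)\ge3/4.$$

The set $Q=\{x:\|\Pi_V(x-\mu)\|^2\le4d\tau^2\}$ has $\nu(Q^c)\le1/4$ by Markov's inequality. On $Q$ we have $d\gamma/d\nu\ge e^{-2d\tau^2}$. Hence

$$\gamma(U)+\gamma(\varphi^{-1}U^c)\ge e^{-2d\tau^2}\big(\tfrac34-\tfrac24\big)=\tfrac14e^{-800d\beta^2}\ge e^{-1400d\beta^2}.$$

The infimum of the left side over $U$ is $1-\mathrm{TV}(x,\varphi(x))$. ∎

We now prove the four parts of the theorem.

**Part (a).** A GPF vector $p$ shifts $X$ by a matrix of norm $\sqrt N\|p\|$. Thus $1-\mathrm{TV}(X,X+p)=2\Phi(-\sqrt N\|p\|/2)$, and Proposition 1 gives the lower bound.

For the upper bound, take $p=\beta e$ for a unit vector $e$, and let

$$T=\Big\{Y:\frac1N\sum_ve\cdot(y_v-\mu_v)>\beta/2\Big\}.$$

Every backward orbit leaves $T$, and each term of (3) equals $\Phi(-\beta\sqrt N/2)$.

**Part (b).** Coupling the rows optimally and independently gives

$$1-\mathrm{TV}(X,\varphi X)\ge\prod_v\big(1-\mathrm{TV}(x_v,\varphi(x_v))\big).$$

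Apply Propositions 1 and 4.

**Part (c).** Let $e$ be a unit vector orthogonal to the means. Take $b_{1,2}=\pm\beta e/2$ and $a_{1,2}=\pm\lambda e$ with $\lambda>0$. Then

$$\varphi(x)=x+\tfrac\beta2\tanh(\lambda\,e\cdot x)\,e.$$

This map is a homeomorphism, and $e\cdot\varphi^{-n}(y)\to0$ for every $y$. Hence every backward orbit leaves

$$T=\{Y:|e\cdot y_v|\ge\beta/2\text{ for all }v\}.$$

We have $\Pr[X\in T]=(2\Phi(-\beta/2))^N$. As $\lambda\to\infty$, almost surely $|e\cdot\varphi(x_v)|\to|e\cdot x_v|+\beta/2>\beta/2$, so $\Pr[\varphi X\notin T]\to0$. By (3),

$$\rho_k(\beta)\le(2\Phi(-\beta/2))^N.$$

For $t\ge0$ we have the standard bound $2\Phi(-t)\le e^{-t^2/2}$. Log-concavity of $\Phi$ also gives $2\Phi(-t)\le e^{-t\sqrt{2/\pi}}$. Put $t=\beta/2$.

**Part (d).** Write $(\zeta,\eta)$ for the first two coordinates of $x$, and put $R=\beta/k\le1/(2k)$. Choose

$$a_j\cdot x=\lambda\Big(j\zeta-\frac{j(j-1)}{2k}\eta\Big),\qquad b_j=(-1)^jRe_1.$$

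The prompt does not change $\eta$. For $\eta\in[1,2]$, the largest logit passes from index $j$ to index $j+1$ at $\zeta=j\eta/k$. These thresholds are at least $2R$ apart.

In the limit $\lambda\to\infty$, the two cells adjacent to an odd threshold move away from it by $R$. Every other cell stays at distance at least $R$ from it. Therefore $\Pr[\varphi(x_v)\in U]\to0$ for

$$U=\big\{x:\ 1\le\eta\le2,\ |\zeta-j\eta/k|\le R/2\text{ for some odd }j\in[k-1]\big\}.$$

In the $(\zeta,\eta)$-plane, $U$ has area $\lfloor k/2\rfloor R\ge\beta/3$ and lies in $[0,2]\times[1,2]$. So $\Pr[x_v\in U]\ge c\beta$ with $c=e^{-4}/(6\pi)$.

Let $f_0(A)=(2\varepsilon+1)\mathbf 1[A=A_0]$. Set $f(A,Y)=f_0(A)$ if some row of $Y$ lies in $U$, and $f(A,Y)=f_0(gA)$ otherwise. Idempotence gives $f(gA,X)=f_0(gA)$ for all $X$. So (1) holds whenever no prompted row lies in $U$. The merged pair is separated whenever some clean row lies in $U$. As $\lambda\to\infty$, the risk is therefore at most $(1-c\beta)^N+o(1)$. ∎

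### A.3 Proof for Theorem 3

**Lower bound.** Consider a backbone and prompts with distortion $D$. We may assume $D\le1/2$. Put $Y=X+p_S$ and use the backbone as a decoder:

$$\hat S=\{i:\|f(A_i,Y)-f(A_i',Y)\|\le2\varepsilon\}.$$

On a good draw, the triangle inequality shows that $i\in\hat S$ if and only if $i\in S$. The average bit error is therefore at most $D$. Fano's inequality for each bit and the concavity of $h$ give

$$I(S;Y)\ge m(1-h(D)).$$

The average $\bar Y=\frac1N\sum_v(y_v-\mu_v)$ equals $p_S$ plus independent $\mathcal N(0,\sigma^2I_F/N)$ noise. The residuals $y_v-\mu_v-\bar Y$ are jointly independent of $(S,\bar Y)$. Hence $I(S;Y)=I(S;\bar Y)$. The Gaussian maximum-entropy bound and $\|p_S\|\le R$ give $I(S;\bar Y)\le C$. Thus $D\ge\Delta(C/m)$.

**Upper bound.** We use two classical facts.

- For fixed $\delta\in(0,1/2)$, the cube $\{0,1\}^m$ is covered by $M=2^{m(1-h(\delta))+o(m)}$ Hamming balls of radius $\delta m$ [11].
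- Consider the additive Gaussian channel with signal-to-noise ratio $P$. At every rate below $\frac12\log_2(1+P)$, there are codes obeying the power constraint whose maximal error tends to zero with the block length [10, Chapter 9].

Let $c_0=\lim C/m>0$, and fix $\delta\in(\Delta(c_0),1/2)$. Take a covering with centres $S_1,\dots,S_M$. Since $1-h(\delta)<c_0$, a set of $FM$ messages has rate below capacity by a fixed margin. So there are $FM$ codewords of norm at most $R$, with disjoint decoding regions and maximal error $o(1)$ under the noise $\mathcal N(0,\sigma^2I_F/N)$.

Keep the $M$ codewords $q_l$ whose regions $W_l$ are least likely under the noise alone. The union of these regions has probability at most $1/F$ under that noise.

Let $f_0$ be any backbone that separates each pair $A_i,A_i'$ by more than $4\varepsilon$, such as a scaled injection of $\mathcal A$. Define

$$f(A,Y)=\begin{cases}f_0(g_{S_l}A,\ Y-q_l)&\text{if }\bar Y\in W_l,\\ f_0(A,Y)&\text{if }\bar Y\notin\bigcup_lW_l.\end{cases}$$

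For each $S$, choose a centre $S_l$ within distance $\delta m$ and put $p_S=q_l$. With probability $1-o(1)$, uniformly in $S$,

$$f(A,X)=f_0(A,X)\quad\text{and}\quad f(A,X+p_S)=f_0(g_{S_l}A,X)\qquad\text{for all }A.$$

On this event, the draw is good for every $i$ on which $S$ and $S_l$ agree. The distortion is thus at most $\delta+o(1)$. Letting $\delta\downarrow\Delta(c_0)$ and using the continuity of $\Delta$ completes the proof. ∎
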